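# Sharp Guarantees for Interrupting Options among Independent Subtasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Interrupting an option whenever another has higher value never hurts, but this does not say how close the result comes to the best way of switching. We answer that question for independent subtasks. Each subtask has an arbitrary finite-state Markov controller and a fixed cost per unit of delay. It is frozen while others run, and switching is free. The options may have any Markov termination conditions. When subtasks arrive as a stable Poisson stream, the best plan over options can be worse than optimal switching by an unbounded factor. Interrupting that plan, with no re-planning, brings its average cost within a factor (2e−1)/(e−1) ≈ 2.582 of optimal, and this constant is exact. For a fixed set of subtasks, the interrupted cost is at most twice the geometric mean of the planned cost and the optimal cost, and the 2 is exact. With n subtasks, interruption therefore lowers the worst-case ratio from order n to order √n.

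---

An agent with ready-made controllers can plan over them as indivisible units, and then abandon a controller whenever the plan's own values favor another. Sutton, Singh, Precup and Ravindran (1999) proved that such *interruption* is at least as good as the plan, generalizing work of Kaelbling (1993). In their navigation task the plan takes 600 steps, the interrupted plan 474, and the optimal policy 425. Their theorem explains why the second number does not exceed the first. It does not explain why it is near the third. Later work repeats the interruption step (Mann, Mankowitz & Mannor, 2014) or applies a similar improvement across tasks (Barreto et al., 2017). Here we compare a single round of interruption with the optimum.

We do so for independent subtasks that compete for the agent's time, a setting shared with scheduling theory. Optimal switching there follows the Gittins index (Klimov, 1974; Gittins, 1979; Scully & Harchol-Balter, 2021), which requires optimizing over every point at which a controller could be stopped. Interruption uses only the values of the given options. It turns out to follow a different index, which can be smaller than the Gittins index by any factor. Guarantees for approximately correct Gittins indices (Scully & van Kreveld, 2021) therefore give no uniform bound.

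The closest earlier result is that of Scully, Harchol-Balter and Scheller-Wolf (2020). They treat equally important jobs whose only observed state is the service received. They ask how good it is to run the job with the shortest expected remaining time, and they show that a monotone variant of this rule has a worst-case ratio between 2 and 5. A weighted form of the rule arises below in the extreme case of options that never terminate early. Our bounds hold for all termination conditions, all finite-state controllers and all weights, and the constants 2.582 and 2 are exact for that class.

Sections 1–3 set up the problem and rederive the known tools that we need. The new bounds are in Section 4, and Section 5 shows that they are sharp.

## 1 Subtask (MDP) Framework

A subtask has a *local state* in a finite set $X$. While its controller runs, the local state follows a continuous-time Markov chain $X_t$ with rates $q(x,y)$. The chain reaches the finished state $\dagger$ at an almost surely finite time $S$. While other controllers run, the local state does not change. Different kinds of subtask occupy different parts of $X$.

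Each subtask has an *importance* $c(x)>0$, which stays constant until the subtask finishes. All functions on $X$ are taken to be zero at $\dagger$. We write

$$Lf(x)=\sum_y q(x,y)\,[f(y)-f(x)],\qquad \Gamma f(x)=E_x\int_0^S f(X_t)\,dt,\qquad s(x)=E_xS .$$

Thus $\Gamma Lf=L\Gamma f=-f$. New subtasks arrive in state $x$ as a Poisson process of rate $\lambda(x)\ge0$, and all arrivals and local chains are independent. Put $\lambda(f)=\sum_x\lambda(x)f(x)$. We assume that the *load* $\rho=\lambda(s)$ is less than 1.

The state of the MDP is the list $z=(x_1,\dots,x_n)$ of pending subtasks. Put $z(f)=\sum_i f(x_i)$. At each instant a policy chooses one pending subtask to run, using the past in any way; it may not idle. Cost accrues at rate $z(c)$, without discounting, until the time $T$ at which the list is empty. Uniformization turns this into an ordinary discrete-time episodic MDP.

Let $J^\pi(z)$ be the expected total cost of policy $\pi$, and let $J^*=\inf_\pi J^\pi$. We write $J^\pi(x)$ when the list holds one subtask. If a new episode starts at the first arrival after each one ends, the renewal-reward theorem gives the long-run average cost

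$$\bar J^\pi=(1-\rho)\sum_x\lambda(x)J^\pi(x).$$

An episode is a busy period of a stable M/G/1 queue with phase-type service times. Its length and its number of subtasks do not depend on the policy, and all their moments are finite. This justifies each use of Dynkin's formula below.

Fix a start state $z$. Let $z_t$ be the list at time $t$ and $\xi_t$ the local state of the running subtask. Define

$$\langle f\rangle=E\int_0^T z_t(f)\,dt,\qquad m(f)=E\int_0^T f(\xi_t)\,dt,\qquad Z(f,g)=\sum_{i\ne j}f(x_i)g(x_j),$$

so that $J^\pi(z)=\langle c\rangle$. Dynkin's formula for $z_t(\Gamma f)$ gives $m(f)=z(\Gamma f)+\lambda(\Gamma f)\,ET$. Taking $f=1$ gives $ET=z(s)/(1-\rho)$, and so

$$m(f)=z(\Gamma f)+\frac{z(s)}{1-\rho}\,\lambda(\Gamma f). \tag{1}$$

In particular, $m$ is the same for all policies and is additive over the initial subtasks.

For $Y\subseteq X$, let $w_Y(x)$ be the expected running time until the local state is outside $Y$. Then $Lw_Y=-1$ on $Y$. Off $Y$ we have $w_Y=0$ and $Lw_Y\ge0$. Put $k_Y=1/(1-\lambda(w_Y))$. Both $w_Y$ and $k_Y$ increase with $Y$. A policy *favors* $Y$ if it runs a subtask in $Y$ whenever one is pending.

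The following lemma uses the quadratic potential method of Bertsimas, Paschalidis and Tsitsiklis (1994) and Kumar and Kumar (1994). Its first part is a standard conservation law.

**Lemma 1** *Let $w=w_Y$.*

1. *Every policy satisfies $\langle w\rangle\ge k_Y[m(w)+\tfrac12Z(w,w)]$, with equality if it favors $Y$.*
2. *Suppose that the policy favors $Y$, that $0\le u\le s$, that $u=0$ off $Y$, and that $Lu\le-1$ on $Y$. Then $\langle u\rangle\le k_Y[m(u)+\rho\,m(w)+Z(w,u)]$.*
3. *Suppose that the policy favors $Y$, that $g\ge0$, and that $Lg\ge0$ on $Y$. Then $\langle g\rangle\ge k_Y[m(g)+\lambda(g)\langle w\rangle]$.*

**Proof:** Let $z'_t$ be $z_t$ without the running subtask, so that $E\int_0^Tz'_t(f)\,dt=\langle f\rangle-m(f)$. Apply Dynkin's formula to the sum of $w(x_i)g(x_j)$ over ordered pairs of distinct pending subtasks. This sum vanishes at time $T$, so

$$0=Z(w,g)+\lambda(w)\langle g\rangle+\lambda(g)\langle w\rangle+E\int_0^T\big[Lw(\xi_t)\,z'_t(g)+Lg(\xi_t)\,z'_t(w)\big]dt. \tag{2}$$

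For part 1, take $g=w$ and use $Lw\ge-1$. If the policy favors $Y$, then at all times either $Lw(\xi_t)=-1$ or $z'_t(w)=0$, which gives equality.

For part 2, take $g=u$. The integrand is at most $-z'_t(u)-z'_t(w)$. When $\xi_t\in Y$ this holds by hypothesis, and otherwise both sides vanish. Hence

$$(1-\lambda(w))\langle u\rangle\le Z(w,u)+m(u)+m(w)-(1-\lambda(u))\langle w\rangle .$$

Now use $\lambda(u)\le\rho$ and $\langle w\rangle\ge m(w)$.

For part 3, the integrand is at least $-z'_t(g)$, and $Z(w,g)\ge0$. ◇

We next recall the optimal cost, following Scully, Grosof and Harchol-Balter (2020) and Scully and Harchol-Balter (2021). Charge a price $\eta\ge0$ per unit of time for running one subtask, and a penalty $c$ for leaving it unfinished:

$$\phi_\eta(x)=\min_{0\le\tau\le S}E_x[\eta\tau+c(X_\tau)],$$

where $\tau$ ranges over stopping times. Let $G_\eta=\{x:\phi_\eta(x)<c(x)\}$, and abbreviate $w_\eta=w_{G_\eta}$ and $k(\eta)=k_{G_\eta}$. By finite-state optimal stopping, it is optimal to stop on leaving $G_\eta$, and $L\phi_\eta=-\eta$ on $G_\eta$.

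As a function of $\eta$, $\phi_\eta(x)$ is the minimum of finitely many affine functions. Its derivative, where it exists, is thus the mean of an optimal $\tau$. Since $\phi_0=0$ and $\phi_\eta=c$ for large $\eta$,

$$\phi_\eta=\int_0^\eta w_\theta\,d\theta,\qquad c=\int_0^\infty w_\eta\,d\eta . \tag{3}$$

The sets $G_\eta$ shrink as $\eta$ grows, so one policy, the Gittins policy, favors all of them. Integrating Lemma 1(1) shows that this policy is optimal and that

$$J^*(z)=\int_0^\infty k(\eta)\big[m(w_\eta)+\tfrac12Z(w_\eta,w_\eta)\big]d\eta=\sum_iJ^*(x_i)+\tfrac12\int_0^\infty k(\eta)Z(w_\eta,w_\eta)\,d\eta . \tag{4}$$

## 2 Options for Subtasks

Fix any termination condition $\beta:X\cup\{\dagger\}\to[0,1]$ with $\beta(\dagger)=1$. Each pending subtask has one option, which can be started in any local state. The option runs that subtask's controller and, on each jump into a state $y$, terminates with probability $\beta(y)$. Arrivals do not terminate it. If $\beta=0$ on $X$, each option runs its subtask to completion. Other choices of $\beta$ describe intermediate subgoals or checkpoints.

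Consider the stopping problem of Section 1 restricted to these options. Let $h_\eta(x)$ be the minimum of $E_x[\eta\tau+c(X_\tau)]$ when the option is executed one or more times and $\tau$ is the end of one of those executions. Then

$$\phi_\eta\le h_\eta\le\eta s .$$

Again $h_\eta(x)$ is a minimum of finitely many affine functions of $\eta$. Their slopes are positive, and $h_0=0$. So there is a unique $\iota(x)>0$ with $h_{\iota(x)}(x)=c(x)$, which we call the *option index*. If $\beta=0$ on $X$, then $\iota=c/s$. Put

$$A_\eta=\{x:\iota(x)>\eta\}=\{x:h_\eta(x)<c(x)\}\subseteq G_\eta .$$

In the restricted problem it is optimal to stop at the first termination in a state outside $A_\eta$. Let $t_\eta(x)>0$ be the mean of this time, and let $u_\eta=t_\eta\mathbf 1_{A_\eta}$. Then $w_{A_\eta}\le u_\eta\le s$, and $u_\eta$ is nonincreasing in $\eta$. Differentiating as before gives

$$\min(c,h_\eta)=\int_0^\eta u_\theta\,d\theta,\qquad c=\int_0^\infty u_\eta\,d\eta . \tag{5}$$

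Write $q(x)=\sum_yq(x,y)$. Conditioning on the first jump,

$$q(x)h_\eta(x)=\eta+\sum_yq(x,y)\big[\beta(y)\min(c,h_\eta)(y)+(1-\beta(y))h_\eta(y)\big],$$

$$q(x)t_\eta(x)=1+\sum_yq(x,y)\big[\beta(y)u_\eta(y)+(1-\beta(y))t_\eta(y)\big].$$

Since $\min(c,h_\eta)\le h_\eta$ and $t_\eta\ge u_\eta$, these equations imply

$$Lh_\eta\ge-\eta\ \text{ on }X,\qquad Lu_\eta\le-1\ \text{ on }A_\eta . \tag{6}$$

## 3 SMDP Planning and Its Interruption

The options define a semi-Markov decision process (SMDP). Let $\mu$ be a Markov policy over options that is optimal in this SMDP from every state. Let $Q^\mu(z,i)$ be the cost of executing the option of subtask $i$ and then following $\mu$.

The *interrupted policy* $\mu'$ is that of Sutton et al. (1999), written for costs. After every arrival or local jump, it abandons the current option $i$ if $Q^\mu(z,i)>J^\mu(z)$, and lets $\mu$ choose again.

Index policies for such an SMDP go back to Klimov (1974), and quadratic value functions for undiscounted problems of this type appear in Whittle (2005). We need the exact advantage of each option, so we derive it.

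**Lemma 2** *The policy $\mu'$ always runs a pending subtask of largest option index. Moreover, with $k^0(\eta)=1/(1-\lambda(u_\eta))$,*

$$J^\mu(z)=\sum_iJ^\mu(x_i)+\tfrac12\int_0^\infty k^0(\eta)Z(u_\eta,u_\eta)\,d\eta . \tag{7}$$

**Proof:** Let $B(z)$ be the right side of (7) with $J^\mu(x_i)$ replaced by $b(x_i)$, for a function $b$ chosen below.

Execute the option of a subtask in state $x$, and let $z'$ list the other subtasks. Let $D$ be the duration of the option and $x'$ its final local state. Let $N$ list the subtask itself, if unfinished, together with all arrivals during the option. We compute $Q_B$, the expected cost of the option plus the expected value of $B$ afterwards.

The subtasks in $z'$ contribute $B(z')$, their waiting cost $z'(c)\,ED$, and their pair terms with $N$. We have

$$EN(u_\eta)=Eu_\eta(x')+\lambda(u_\eta)ED,\qquad t_\eta(x)=ED+Eu_\eta(x').$$

By (5), the waiting cost and these pair terms sum to

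$$\int_0^\infty z'(u_\eta)\big[ED+k^0(\eta)EN(u_\eta)\big]d\eta=\int_0^\infty k^0(\eta)\,z'(u_\eta)\,t_\eta(x)\,d\eta .$$

The rest of $Q_B$ equals $a(x)+Eb(x')+\lambda(b)ED$. Here $a(x)$ collects the waiting costs of the running and newly arrived subtasks and the pair terms within $N$. It depends on neither $z'$ nor $b$.

Let $b_0$ solve $b_0(x)=a(x)+Eb_0(x')$, which is possible because the local chain is transient. Put $b=b_0+s\,\lambda(b_0)/(1-\rho)$. Then $\lambda(b)=\lambda(b_0)/(1-\rho)$, and $s(x)=ED+Es(x')$ gives $b(x)=a(x)+Eb(x')+\lambda(b)ED$. Therefore

$$Q_B-B(z)=\int_0^\infty k^0(\eta)\,z'(u_\eta)\,[t_\eta(x)-u_\eta(x)]\,d\eta=\int_{\iota(x)}^\infty k^0(\eta)\,z'(u_\eta)\,t_\eta(x)\,d\eta .$$

This is nonnegative. It is zero exactly when no subtask in $z'$ has an index above $\iota(x)$.

Summing over an episode, the cost of any policy over options is $B(z)$ plus the expected sum of these differences. Hence $J^\mu=B$ and $Q^\mu=Q_B$, and $\mu$ always selects a subtask of largest index. An option is interrupted exactly when a subtask of strictly larger index is pending. ◇

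## 4 What Interruption Guarantees

We can now state the main result. Throughout, $\kappa=e/(e-1)\approx1.582$.

**Theorem 1 (Interruption and the optimum)** *Take any subtask model of Section 1 and any termination condition $\beta$. Let $\mu$ be optimal over the options, and let $\mu'$ be its interrupted policy. Then*

1. *$J^{\mu'}(x)\le(\kappa+\rho)J^*(x)$ for every start with one subtask. In particular, the long-run average costs satisfy*
$$\bar J^{\mu'}\le(\kappa+\rho)\,\bar J^*\le\frac{2e-1}{e-1}\,\bar J^* .$$
2. *For every state $z$,*
$$J^{\mu'}(z)\le(\kappa+\rho)J^*(z)+2\sqrt{J^*(z)J^\mu(z)}\le4.59\sqrt{J^*(z)J^\mu(z)} .$$
3. *If there are no arrivals and $z$ has $n$ subtasks, then $J^\mu(z)\le\frac{n+1}2J^*(z)$ and*
$$J^{\mu'}(z)\le2\sqrt{J^*(z)J^\mu(z)}\le\sqrt{2(n+1)}\,J^*(z).$$

The proof reduces the comparison of policies to a comparison of $\min(c,h_\eta)$ with $\phi_\eta$ for one subtask. At a single state, the first can exceed the second by any factor. The next lemma shows that, over the lifetime of a subtask, the factor is at most $\kappa$. We prove it with a convex special function, in the manner of Burkholder (1984).

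**Lemma 3 (Lifetime inequality)** *For every $\eta>0$, we have $\Gamma\min(c,h_\eta)\le\kappa\,\Gamma\phi_\eta$ on $X$.*

**Proof:** Drop the subscript $\eta$. Define

$$f(p)=\begin{cases}0,&p\le1/e,\\ \kappa-1+\kappa\,p\ln p,&1/e\le p\le1.\end{cases}$$

Since $\kappa-1=\kappa/e$, this function is continuously differentiable, convex, nonnegative and nondecreasing. Hence

$$\Phi(a,b)=a\,f(1-b/a),\qquad\Phi(0,0)=0,$$

is convex and nonnegative on the cone $0\le b\le a$. For $a>0$ and $p=1-b/a$, its partial derivatives are $\Phi_a=f(p)+(1-p)f'(p)$ and $\Phi_b=-f'(p)$. Both vanish if $p\le1/e$, which is the same as $\kappa b/a\ge1$. Otherwise

$$\Phi_a=\kappa-1+\kappa(\ln p+1-p),\qquad\Phi_a+\Phi_b=\kappa b/a-1 .$$

So in all cases

$$0\le\Phi_a\le\kappa-1,\qquad\Phi_b\le0,\qquad-(\Phi_a+\Phi_b)=(1-\kappa b/a)^+ .$$

Put $\Psi(x)=\Phi(h(x),\phi(x))$. Convexity and (6) give

$$L\Psi\ge\Phi_aLh+\Phi_bL\phi\ge-\eta\Phi_a+\Phi_bL\phi .$$

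We claim that at every $x\in X$,

$$L\Psi\ge\frac\eta c\,\big[\min(c,h)-\kappa\phi\big]. \tag{8}$$

If $x\in G$, then $L\phi=-\eta$, and so

$$L\Psi\ge\eta\,(1-\kappa\phi/h)^+\ge\frac\eta c\min(c,h)\,(1-\kappa\phi/h)\ge\frac\eta c\,\big[\min(c,h)-\kappa\phi\big].$$

If $x\notin G$, then $\phi(x)=c(x)=\min(c,h)(x)$. No successor of $x$ has a larger value of $\phi$, so $L\phi\le0$. Thus $L\Psi\ge-\eta(\kappa-1)$, which is again (8).

Finally, apply $\Gamma$ to (8). The factor $\eta/c$ is constant over the life of the subtask, and $\Gamma L\Psi=-\Psi\le0$. ◇

**Proof of Theorem 1:** By Lemma 2, $\mu'$ favors every $A_\eta$. Write $v_\eta=w_{A_\eta}$ and $k'(\eta)=k_{A_\eta}$. Then

$$v_\eta\le\min(w_\eta,u_\eta),\qquad k'(\eta)\le\min(k(\eta),k^0(\eta)).$$

By (6), Lemma 1(2) applies to $u_\eta$. Integrating over $\eta$ with (5) gives

$$J^{\mu'}(z)\le\int_0^\infty k(\eta)\big[m(u_\eta)+\rho\,m(w_\eta)\big]d\eta+R,\qquad R=\int_0^\infty k'(\eta)Z(v_\eta,u_\eta)\,d\eta . \tag{9}$$

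Since $k$ is a positive nonincreasing step function, it is a nonnegative combination of the constant 1 and indicators of intervals starting at 0. So for nonnegative integrable functions $a$ and $b$ of $\eta$,

$$\int_0^\eta a\le\int_0^\eta b\ \text{ for all }\eta\quad\Longrightarrow\quad\int_0^\infty ka\le\int_0^\infty kb . \tag{10}$$

Lemma 3 and (1) give $m(\min(c,h_\eta))\le\kappa\,m(\phi_\eta)$. By (3), (5) and (10), it follows that $\int k\,m(u_\eta)\,d\eta\le\kappa\int k\,m(w_\eta)\,d\eta$. With (4), inequality (9) becomes

$$J^{\mu'}(z)\le(\kappa+\rho)\sum_iJ^*(x_i)+R . \tag{11}$$

*Part 1.* With one initial subtask, $R=0$. Averaging over $x$ with weights $(1-\rho)\lambda(x)$ gives the long-run bound.

*Part 2.* We first show that, for every $x$,

$$\int_0^\infty k(\eta)u_\eta(x)^2\,d\eta\le2J^*(x). \tag{12}$$

Every stopping time satisfies $\eta\tau+c(X_\tau)\ge\min(c,\eta S)$. Hence $\Gamma\phi_\eta(x)\ge E_xH(S)$, where $H(y)=\int_0^y\min(c(x),\eta t)\,dt$. The function $H$ is convex and its integrand is concave. Evaluating everything at $x$, Jensen's inequality gives

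$$\Gamma\phi_\eta\ge H(s)\ge\tfrac12s\min(c,\eta s)\ge\tfrac12s\min(c,h_\eta)\ge\tfrac12\int_0^\eta u_\theta^2\,d\theta .$$

For the start state $x$, (1) gives $m(\phi_\eta)\ge\Gamma\phi_\eta(x)$. Now (3), (10) and (4) yield (12).

Next use $z(f)^2=Z(f,f)+z(f^2)$. From (4) and (12),

$$\int_0^\infty k'(\eta)\,z(v_\eta)^2\,d\eta\le2J^*(z).$$

From (7), (12) and $J^*(x_i)\le J^\mu(x_i)$,

$$\int_0^\infty k'(\eta)\,z(u_\eta)^2\,d\eta\le2J^\mu(z).$$

Since $Z(v_\eta,u_\eta)\le z(v_\eta)z(u_\eta)$, the Cauchy–Schwarz inequality gives $R\le2\sqrt{J^*(z)J^\mu(z)}$. Substitute this in (11), where $\sum_iJ^*(x_i)\le J^*(z)$ by (4). The second inequality of part 2 follows from $J^*\le J^\mu$ and $\kappa+3<4.59$.

*Part 3.* Now $\rho=0$ and $k=k'=k^0=1$. Put $P=m(c)=\sum_ic(x_i)s(x_i)$, which equals both $\sum_iJ^*(x_i)$ and $\sum_iJ^\mu(x_i)$. By (5) and $u_\eta\le s$, we have $\int u_\eta(x)^2\,d\eta\le c(x)s(x)$. So (4) and (7) give

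$$\int_0^\infty z(v_\eta)^2d\eta\le2J^*(z)-P,\qquad\int_0^\infty z(u_\eta)^2d\eta\le2J^\mu(z)-P .$$

Using (9) and two applications of Cauchy–Schwarz,

$$J^{\mu'}(z)\le P+\sqrt{(2J^*(z)-P)(2J^\mu(z)-P)}\le2\sqrt{J^*(z)J^\mu(z)} .$$

Finally, $Z(u_\eta,u_\eta)\le(n-1)z(u_\eta^2)$. Hence (7) gives $J^\mu(z)\le\frac{n+1}2P\le\frac{n+1}2J^*(z)$. ◇

Sutton et al. (1999) remark that interruption worked well even with crudely learned values. Part 1 has a corresponding form for estimated indices.

**Corollary 1** *Let $\hat\iota$ be a function on $X$ with $\iota\le\hat\iota\le\alpha\iota$. Any policy $\pi$ that always runs a subtask of largest $\hat\iota$ satisfies $J^\pi(x)\le\alpha(\kappa+\rho)J^*(x)$ for every start with one subtask.*

**Proof:** The policy favors $Y=\{\hat\iota>\eta\}$, and $A_\eta\subseteq Y\subseteq A_{\eta/\alpha}$. The function $u=u_{\eta/\alpha}\mathbf 1_Y$ is at least $u_\eta$ and meets the hypotheses of Lemma 1(2). So

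$$\langle u_\eta\rangle\le k(\eta/\alpha)\big[m(u_{\eta/\alpha})+\rho\,m(w_{\eta/\alpha})\big].$$

Integrating over $\eta$ gives $\alpha$ times the first term of (9), which we have already bounded. ◇

Only the ordering of $\hat\iota$ matters, so $\alpha$ can be taken as the ratio of the largest to the smallest value of $\hat\iota/\iota$.

## 5 Illustration: The Bounds Are Sharp

All examples in this section use options that run to completion, so $\iota=c/s$. They contain *gambles*: subtasks that nearly always finish at once, but whose rare failures give them a large mean duration. Job sizes of a similar kind underlie the lower bound of 2 in Scully, Harchol-Balter and Scheller-Wolf (2020).

**Theorem 2 (Sharpness)** *Over the models of Section 1, already with $\beta=0$ on $X$:*

1. *The supremum of $\bar J^{\mu'}/\bar J^*$, over all models and loads, is $(2e-1)/(e-1)$.*
2. *At every load $\rho\in(0,1)$, the ratio $\bar J^\mu/\bar J^*$ is unbounded.*
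3. *Without arrivals, the supremum of $J^{\mu'}/\sqrt{J^*J^\mu}$ is 2. With $n$ subtasks, the supremum of $J^\mu/J^*$ is $(n+1)/2$, and that of $J^{\mu'}/J^*$ is at least $(1-o(1))\sqrt{n/2}$.*

**Proof:** The upper bounds are in Theorem 1. Put $\nu(f)=\lambda(\Gamma f)$. Average Lemma 1 and (4) over one-subtask starts with weights $(1-\rho)\lambda(x)$. By (1), the same statements then hold for long-run averages, with $m$ replaced by $\nu$ and with $Z=0$.

*Part 1.* Fix an integer $n\ge3$ and small $\delta,\varepsilon>0$. There are three kinds of subtask.

- **Background.** These have one state $O$ and finish at rate $1/\varepsilon$. Their importance is $(1+1/n)\varepsilon$, and they arrive at rate $(1-1/n)/\varepsilon$.
- **Main.** These have importance 1 and arrive at rate $\delta$ in state $M_1$. For $j<n$, state $M_j$ finishes at rate 1 and moves to $M_{j+1}$ at rate $n$. State $M_n$ finishes at rate $n$ and moves to a setback state $K$ at rate 1. State $K$ finishes at rate $1/n$.
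- **Gamble.** These have importance $(1-1/n)\varepsilon$ and arrive at rate $(1-1/n)/(n\varepsilon)$ in state $D_1$. States $D_1$ and $D_2$ each last a mean time $\varepsilon^2$. From $D_1$ the subtask moves to $D_2$ with probability $1/n$, and from $D_2$ to $D_3$ with probability $n^{-3}$; otherwise it finishes. State $D_3$ finishes after a mean time $\varepsilon n^4$.

We have $s(M_j)=1$ and $s(K)=n$. As $\varepsilon\to0$, the load tends to $1-n^{-2}+\delta$, and the indices tend to the following strictly decreasing values.

| state | $O$ | $M_j$ | $D_1$ | $K$ | $D_2$ | $D_3$ |
|---|---|---|---|---|---|---|
| index | $1+\frac1n$ | $1$ | $1-\frac1n$ | $\frac1n$ | $\frac{1-1/n}{n}$ | $\frac{1-1/n}{n^4}$ |

Let $M=\{M_1,\dots,M_n\}$, and let $\tau$ be the time a main subtask spends in $M$. It is distributed as the minimum of a unit exponential and an independent Erlang variable with $n$ stages and mean 1. As $n\to\infty$,

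$$\sigma_n:=\tfrac12E\tau^2\to\int_0^1te^{-t}dt=1-\frac2e,\qquad p_n:=\Big(\frac n{n+1}\Big)^n\to\frac1e .$$

A main subtask reaches $K$ with probability $p_n/n$. Hence $\nu(\mathbf 1_K)=\delta p_n$, and also $\nu(w_M)=\delta\sigma_n$.

To bound $\bar J^{\mu'}$ from below, we apply Lemma 1(3) three times. Each set $Y$ below is favored by $\mu'$ and contains $O$, so $k_Y\ge n$. In each case $Lg=0$ on $Y$. The importance of a gamble times its arrival rate is $(1-1/n)^2/n$.

- Take $Y=\{O\}$ and $g=\mathbf 1_{M\cup\{K\}}$. The main subtasks cost at least $n\delta$.
- Take $Y=\{O\}\cup M$ and $g_1=\mathbf 1_{D_1}$. Lemma 1(1) gives $\langle w_Y\rangle\ge n\delta\sigma_n$. So $c(D_1)\langle g_1\rangle\ge(1-1/n)^2n\delta\sigma_n$.
- Take $Y=X\setminus\{D_2,D_3\}$ and $g_2=\mathbf 1_{D_1}/n+\mathbf 1_{D_2}$. Now $\langle w_Y\rangle\ge n^2\delta p_n$ and $\lambda(g_2)=\lambda(D_1)/n$. So $c(D_1)\langle g_2\rangle\ge(1-1/n)^2n\delta p_n$.

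The mean number of pending gambles is at least $(1-1/n)\langle g_1\rangle+\langle g_2\rangle$. Therefore

$$\bar J^{\mu'}\ge n\delta\,\big[1+(1-1/n)^3(\sigma_n+p_n)\big]. \tag{13}$$

To bound $\bar J^*=\int k(\eta)\nu(w_\eta)\,d\eta$ from above, split the integral at $\eta_1=n^{-4}$ and $\eta_2=1+1/n$. State $D_3$ is outside $G_\eta$ for $\eta\ge\eta_1$, and state $O$ is outside it for $\eta\ge\eta_2$. Let $\varepsilon\to0$ and then $\delta\to0$. In the limit, $k$ is at most $n^2$, $n$ and $1$ on the three ranges. By (3), the integrals of $\nu(w_\eta)$ over these ranges are at most $\nu(\phi_{\eta_1})$, $\nu(\phi_{\eta_2})$ and $\nu(c)$.

Background subtasks and gambles contribute $O(\varepsilon)$ to these three quantities, because $\phi_\eta\le c$. The main subtasks contribute $\delta$ to $\nu(c)$, and on their states $\phi_{\eta_1}\le\eta_1s\le n^{-3}$. Stopping on leaving $M$ shows that $\phi_{\eta_2}\le\eta_2w_M+1/n$ on $M$, while $\phi_{\eta_2}(K)\le1$. Altogether,

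$$\limsup_{\delta\to0}\ \limsup_{\varepsilon\to0}\ \frac{\bar J^*}{n\delta}\le(1+1/n)\sigma_n+p_n+\frac2n+\frac1{n^2}. \tag{14}$$

Divide (13) by (14) and let $n\to\infty$. The ratio tends to $(2-1/e)/(1-1/e)=(2e-1)/(e-1)$.

*Part 2.* Take two one-state subtasks of importance 1, with mean durations $\varepsilon$ and $1$, each contributing load $\rho/2$. Under $\mu$, a short subtask arrives during a long one with probability $\rho/2$, and then waits a mean time of at least 1. By Little's law, $\bar J^\mu\ge\rho^2/(4\varepsilon)$. On the other hand, (4) gives $\bar J^*\le\nu(c)/(1-\rho)=\rho/(1-\rho)$.

*Part 3.* Take $n$ subtasks of importance 1. Of these, $r$ are steady and finish at rate 1. The other $n-r$ are gambles. A gamble runs for a mean time $\varepsilon$ and then finishes, except that with probability $\varepsilon$ it enters a state of mean duration $1/\varepsilon$.

Gambles have index $1/(1+\varepsilon)$, so $\mu'$ runs the steady subtasks first. Another policy tries every gamble briefly, then runs the steady subtasks, and leaves the failed gambles until last. As $\varepsilon\to0$ we obtain

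$$J^\mu\to\frac{n(n+1)}2,\qquad J^{\mu'}\ge r(n-r),\qquad\limsup J^*\le\frac{r(r+1)}2+n-r .$$

Taking $r=\lceil n^{2/3}\rceil$ and $n\to\infty$ gives the constant 2. Taking $r=0$ gives the ratio $(n+1)/2$. Taking $r=\lceil\sqrt{2n}\rceil$ gives the last claim. ◇

## 6 Closing

For independent subtasks, the interruption theorem has a sharp quantitative form. In a Poisson stream, badly placed termination conditions can make the plan arbitrarily poor, yet checking the plan's own values during execution limits the loss to a factor of $(2e-1)/(e-1)$. From an arbitrary backlog, the same check reduces the plan's ratio to at most a constant times its square root.

The optimum here is the best switching among the given controllers, not the best redesign of them. The proofs use free switching, constant importance, undiscounted cost, and subtasks that do not change while they wait. They do not cover navigation, or mission planning with travel and changing weather. The lower bound in Theorem 2(1) uses unequal importances and loads near 1, so narrower classes of problems may have smaller constants.
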